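# A Stochastic Primal-Dual Splitting Algorithm Restarted from Its Average: Convergence without Strong Convexity or Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Vũ and Papadimitriou analyzed, under strong convexity, a variance-reduced primal-dual splitting that restarts each epoch from the average of the previous one. We determine when this method converges without strong convexity. Let $m$ be the epoch length and $\theta\in[0,1]$ the extrapolation parameter. Apart from one boundary pair, which we leave undecided, small constant stepsizes give weak almost sure convergence on every convex-concave problem if and only if $(m+1)(m-7)+12\theta(m-1)>0$. In particular, restarted proximal gradient descent-ascent converges exactly when $m\ge 8$. For long epochs, the admissible product of the stepsize and the norm of the coupling has order $m^{-1/2}$, $m^{-1/4}$ or $1$, according as $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$.

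**Keywords:** Variance reduction, Saddle point problem, Restart, Gradient descent-ascent, Almost sure convergence.

**Mathematics Subject Classifications (2010):** 49M29, 65K10, 90C25, 90C47.

## 1 Introduction

We are concerned with the following problem, considered in [12].

**Problem 1.1** Let $\mathcal H,\mathcal G$ be separable real Hilbert spaces and let $K\colon\mathcal H\to\mathcal G$ be linear and bounded. Let $f$ and $g$ be proper lower semicontinuous convex functions on $\mathcal H$ and $\mathcal G$, and let $h$ and $\ell$ be differentiable convex functions on the same spaces. Find a saddle point of
$$G(x,v)=h(x)+f(x)+\langle Kx\mid v\rangle-g^\star(v)-\ell(v).$$

**Assumption 1.2** The following conditions are in force throughout.

(i) The solution set $\mathcal S$ is nonempty.

(ii) $h=\frac1n\sum_{i=1}^n h_i$ and $\ell=\frac1{n'}\sum_{j=1}^{n'}\ell_j$, where the summands are convex, $\nabla h_i$ is $\mu_i$-Lipschitz and $\nabla \ell_j$ is $\nu_j$-Lipschitz.

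**Example 1.3** Let $f$ and $g^\star$ be indicator functions of polytopes, and let $h$ and $\ell$ be convex quadratics, possibly degenerate. This covers matrix games and quadratically regularized LPBoost. In general $G$ is not strongly convex-concave.

The method of [12] runs in epochs of $m$ proximal steps with stepsize $\gamma$. Gradients are estimated at points extrapolated with a parameter $\theta$. For constant parameters, two results are proved there.

(i) If each epoch continues from the last iterates and $\theta=1$, the method converges weakly almost surely [12, Theorem 3.8].

(ii) If each epoch restarts from the average of the previous one, other values of $\theta$ are allowed. However, $G$ must be $\alpha$-strongly convex-concave, and the hypotheses force $m\gamma\alpha>1$ and $\gamma(1-\theta)^2\|K\|^2<\alpha$ [12, Theorem 3.10].

**Challenges.** Both restrictions in (ii) degenerate as $\alpha\to0$. For $\theta=0$, the inner iteration is gradient descent-ascent, which diverges on $G(x,v)=xv$ for every constant stepsize. Even for $\theta=1$, each restart discards the extrapolation and breaks the usual telescoping argument.

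**Main objective.** We ask whether the restart itself can take the place of strong convexity and of extrapolation, and if so, for which $m$, $\theta$ and $\gamma$.

**Contribution.** The answer is governed by
$$\kappa=\frac{(m+1)(m-7)}{12}+\theta(m-1).\tag{1.1}$$

(i) If $\kappa>0$, small constant stepsizes give weak almost sure convergence and an $O(1/S)$ ergodic gap after $S$ epochs. The coupling may be any monotone Lipschitz operator. If $\kappa\le0$ and $(m,\theta)\ne(6,7/60)$, small stepsizes give divergence on $G(x,v)=xv$ (Theorem 3.8).

(ii) For $m\ge8$ we find the admissible stepsizes up to constant factors. The restriction due to the finite sums does not depend on $m$. The restriction due to $K$ has a phase transition at $\theta=1/2$ (Theorem 3.10 and Proposition 3.11).

(iii) Under strong convexity or an error bound, convergence is linear, and neither $m$ nor $\gamma$ has to depend on the modulus (Corollary 3.12).

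**Structure.** Section 2 collects standard facts. Section 3 contains the algorithm, the results with their proofs, and a comparison with other methods.

## 2 Preliminaries

Our notation for convex analysis follows [4], where the next three facts can be found.

- Proximity operators are nonexpansive.
- The sum of the subdifferential of a proper lower semicontinuous convex function and an everywhere defined monotone Lipschitz operator is maximally monotone. Its graph is therefore sequentially closed in the weak$\times$strong topology.
- If $\varphi$ is convex with $\mu$-Lipschitz gradient and $D_\varphi(u,y)=\varphi(u)-\varphi(y)-\langle\nabla\varphi(y)\mid u-y\rangle$, then
$$\|\nabla\varphi(u)-\nabla\varphi(y)\|^2\le2\mu D_\varphi(u,y),\qquad 0\le D_\varphi(u,y)\le\tfrac\mu2\|u-y\|^2.\tag{2.1}$$

We also need a special case of [7, Proposition 2.3].

**Lemma 2.1** *Let $\mathcal C$ be a nonempty closed subset of a separable real Hilbert space, let $(u_s)$ be a random sequence in this space, and set $\mathcal X_s=\sigma(u_0,\dots,u_s)$. Suppose that there are $\mathcal X_s$-measurable variables $\epsilon_s\ge0$, summable a.s., such that*
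$$(\forall u\in\mathcal C)\quad \mathsf E[\|u_{s+1}-u\|^2\mid\mathcal X_s]\le\|u_s-u\|^2+\epsilon_s .$$
*If a.s. all weak sequential cluster points of $(u_s)$ lie in $\mathcal C$, then $(u_s)$ converges weakly a.s. to a $\mathcal C$-valued random variable.*

## 3 Algorithm and convergence properties

For $z=(x,v)\in\mathcal H\times\mathcal G$, set $F(z)=f(x)+g^\star(v)$ and $H(z)=h(x)+\ell(v)$. Problem 1.1 is the case $\mathbf Lz=(K^\star v,-Kx)$, $L_0=\|K\|$, of the following problem.

**Problem 3.1** Let $\mathbf L$ be a monotone $L_0$-Lipschitz operator on $\mathcal H\times\mathcal G$. Find a zero of $\mathbf T=\partial F+\nabla H+\mathbf L$. The set of zeros is again denoted by $\mathcal S$ and assumed nonempty.

### 3.1 Variance reduction step

Fix $\gamma>0$, $\theta\in[0,1]$, an integer $m\ge1$, and positive probability vectors $(\pi_i)_{i\le n}$ and $(\pi'_j)_{j\le n'}$. Put
$$L_1=\max_{i,j}\Big\{\frac{\mu_i}{n\pi_i},\frac{\nu_j}{n'\pi'_j}\Big\},\qquad H_{ij}(x,v)=\frac{h_i(x)}{n\pi_i}+\frac{\ell_j(v)}{n'\pi'_j}.$$

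**Algorithm 3.2** (One epoch) Let $z_{-1}=z_0\in\operatorname{dom}F$. For $k=0,\dots,m-1$, draw $(i_k,j_k)$ from $\pi\otimes\pi'$, independently of the past, and compute
$$\begin{cases}y_k=z_k+\theta(z_k-z_{k-1}),\\ r_k=\nabla H_{i_kj_k}(y_k)-\nabla H_{i_kj_k}(z_0)+\nabla H(z_0),\\ z_{k+1}=\operatorname{prox}_{\gamma F}(z_k-\gamma r_k-\gamma\mathbf Ly_k).\end{cases}$$
Return $\bar z=\frac1m\sum_{k=1}^m z_k$.

We absorb the stepsize into the notation:
$$\Psi=\gamma(F+H),\quad B=\gamma\mathbf L,\quad D=\gamma D_H,\quad b=\gamma L_0,\quad\lambda=\gamma L_1,\quad\tau=b+\lambda .$$
For $z,u\in\operatorname{dom}F$, define
$$\Delta(z,u)=\Psi(z)-\Psi(u)+\langle Bu\mid z-u\rangle .$$
This function is convex in $z$, and it is nonnegative when $u\in\mathcal S$. In Problem 1.1 it is the scaled gap: $\Delta((x,v),(x',v'))=\gamma[G(x,v')-G(x',v)]$.

Within an epoch we write
$$d_k=z_{k+1}-z_k,\quad a_k=\|d_k\|,\quad \xi_k=\gamma(r_k-\nabla H(y_k)),\quad D_k=D(z_{k+1},y_k),$$
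$$\psi=\Psi+\langle Bz_0\mid\cdot\,\rangle,\quad\delta_k=\psi(z_k)-\psi(z_{k+1}),\quad A=\sum_k a_k^2,\quad V=\frac1m\sum_{j=1}^m\|z_j-\bar z\|^2 .$$
Sums without limits run over $0\le k<m$. Indexed quantities other than $z_{-1}$ are zero for negative indices. We use the weights
$$W_k=1-\frac km,\qquad\omega_0=1-\theta+\frac\theta m,\qquad\omega_k=W_k+\frac\theta m\quad(1\le k<m),$$
which satisfy $\sum_kW_k=\sum_k\omega_k=(m+1)/2$. For any scalars or vectors $(p_k)$,
$$\sum_kW_k(p_{k+1}-p_k)=\frac1m\sum_{j=1}^mp_j-p_0 .\tag{3.1}$$
We also have
$$2\langle d_k\mid u-z_{k+1}\rangle=\|z_k-u\|^2-\|z_{k+1}-u\|^2-a_k^2,\qquad \frac1m\sum_{j=1}^m\|z_j-u\|^2=\|\bar z-u\|^2+V.\tag{3.2}$$

**Lemma 3.3** *Let $\mathsf E_k$ denote expectation given all draws before $(i_k,j_k)$. Then $\xi_0=0$, $\mathsf E_k\xi_k=0$, and*
$$\gamma\|r_k-\nabla H(z_0)\|\le\lambda\|y_k-z_0\|,\qquad\mathsf E_k\|\xi_k\|^2\le2\lambda D(z_0,y_k).\tag{3.3}$$
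*Moreover, on every sample path and for every $u\in\operatorname{dom}F$,*
$$\Psi(z_{k+1})-\Psi(u)+D(u,y_k)\le\langle d_k+By_k+\xi_k\mid u-z_{k+1}\rangle+D_k.\tag{3.4}$$

*Proof.* The functions $H_{ij}$ are convex, have $L_1$-Lipschitz gradients, and have mean $H$. The first assertions follow from this, from (2.1), and from $\mathsf E_k\|\xi_k\|^2\le\gamma^2\mathsf E_k\|r_k-\nabla H(z_0)\|^2$. For (3.4), add the proximal inequality
$$\gamma F(z_{k+1})-\gamma F(u)\le\langle d_k+\gamma r_k+By_k\mid u-z_{k+1}\rangle$$
to the identity $\gamma H(z_{k+1})-\gamma H(u)=D_k-D(u,y_k)-\gamma\langle\nabla H(y_k)\mid u-z_{k+1}\rangle$. □

The form of the variance bound in (3.3) comes from [1]. Below, $C_m$ denotes constants that depend only on $m$, and $X\preceq Y$ means that $X\le Y+C_m\tau A$ on every sample path.

**Lemma 3.4** *Suppose that $\tau\le1$ and let $u\in\operatorname{dom}F$. Then*
$$\psi(z_{k+1})-\psi(u)\le\langle d_k\mid u-z_{k+1}\rangle+C_m\tau(A+\|u-z_0\|^2),\tag{3.5}$$
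$$a_{m-1}^2\preceq\delta_{m-1}\preceq\dots\preceq a_1^2\preceq\delta_1\preceq a_0^2\preceq\delta_0 .\tag{3.6}$$
*Furthermore, with $\mathcal L=\sum_kW_k(2\delta_k-2\theta\delta_{k-1}-a_k^2)-V$,*
$$\|\bar z-u\|^2+2\sum_k\omega_k\Delta(z_k,u)\preceq\|z_0-u\|^2+\mathcal L-2\sum_kW_k\langle\xi_k\mid z_k-u\rangle.\tag{3.7}$$

*Proof.* All the points $z_k$ and $y_k$ lie within $C_m\sqrt A$ of $z_0$. Hence $\|By_k-Bz_0\|+\|\xi_k\|\le C_m\tau\sqrt A$ and $D_k\le C_m\tau A$, and (3.4) gives (3.5).

Taking $u=z_k$ in (3.5) gives $a_k^2\preceq\delta_k$. For $k\ge1$, (3.5) at index $k-1$ with $u=z_{k+1}$ gives $\delta_k\preceq\frac12(a_{k-1}^2+a_k^2)\preceq\frac12(a_{k-1}^2+\delta_k)$. This proves (3.6).

Since $B$ is monotone and $z_{k+1}-y_k=d_k-\theta d_{k-1}$,
$$\langle Bu\mid y_k-u\rangle+\langle Bz_0\mid d_k-\theta d_{k-1}\rangle\preceq\langle By_k\mid z_{k+1}-u\rangle .$$
Insert this in (3.4), and use (3.2) together with $\langle Bz_0\mid d_k\rangle=\Psi(z_k)-\Psi(z_{k+1})-\delta_k$. We obtain
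$$\|z_{k+1}-u\|^2+2(1+\theta)\Delta(z_k,u)-2\theta\Delta(z_{k-1},u)\preceq\|z_k-u\|^2+2\delta_k-2\theta\delta_{k-1}-a_k^2-2\langle\xi_k\mid z_k-u\rangle .$$
Multiplying by $W_k$ and summing with (3.1) and (3.2) gives (3.7). □

### 3.2 Restarted algorithm

**Algorithm 3.5** Choose a deterministic $\bar z_0\in\operatorname{dom}F$. For $s=0,1,\dots$, let $\bar z_{s+1}$ be the output of Algorithm 3.2 started at $\bar z_s$.

A superscript $s$ marks the quantities of epoch $s$. Each of them takes finitely many values, so all expectations below exist.

**Related work.** Algorithm 3.5 is [12, Algorithm 3.7] with constant parameters and the initialization of [12, Theorem 3.10]. See [11] for a Bregman relative.

For $\mathcal G=\{0\}$ and $\theta=0$, it is the original Prox-SVRG. That method is analyzed under strong convexity in [19] and under a weaker growth condition in [8]. The results for general convex objectives in [2, 14] concern variants that start an epoch at the last iterate, and [14] requires $\gamma=O(1/(mL_1))$. Theorem 3.10 covers the original method with a stepsize independent of $m$.

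### 3.3 Convergence results

All our positive results follow from one inequality. Set $M_s=\max_{0\le k\le m}\mathsf E\|z_k^s-\bar z_s\|^2$.

**Definition 3.6** Let $\beta\in\,]0,1]$. Algorithm 3.5 is *$\beta$-dissipative* if $\tau\le1$ and there are real numbers $\Pi_s\ge\beta\max\{M_s,\mathsf E\delta_0^s\}$ such that
$$\mathsf E\|\bar z_{s+1}-u\|^2+\Pi_{s+1}+2\sum_k\omega_k\mathsf E\Delta(z_k^s,u)\le\mathsf E\|\bar z_s-u\|^2+(1-\beta)\Pi_s\tag{3.8}$$
for every $s$ and every $\operatorname{dom}F$-valued function $u$ of $\bar z_s$.

**Proposition 3.7** *Suppose that Algorithm 3.5 is $\beta$-dissipative. Then $\sup_s\mathsf E\|\bar z_s\|^2<+\infty$, and $(\bar z_s)$ converges weakly a.s. to an $\mathcal S$-valued random variable. Moreover, $\tilde z_S=\frac2{(m+1)S}\sum_{s<S}\sum_k\omega_kz_k^s$ satisfies*
$$(\forall u\in\operatorname{dom}F)\quad\mathsf E\Delta(\tilde z_S,u)\le\frac{\|\bar z_0-u\|^2+\Pi_0}{(m+1)S}.$$

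*Proof.* The gap estimate follows by summing (3.8) and using convexity. For $u\in\mathcal S$, the same summation gives the bound on second moments and $\sum_s\Pi_s<+\infty$.

By (3.6), $\mathcal L\le2\delta_0+C_mA$, and the right-hand side is nonnegative if $C_m$ is large enough. Thus (3.7) yields the inequality of Lemma 2.1 with $\mathcal C=\mathcal S$ and $\epsilon_s=\mathsf E[2\delta_0^s+C_mA^s\mid\mathcal X_s]$. Since $\mathsf EA^s\le4mM_s$, both $\sum_s\epsilon_s$ and $\sum_sA^s$ have finite expectation. In particular, $z_1^s-\bar z_s\to0$ a.s.

The first step of an epoch uses the exact gradient, so
$$-d_0+\gamma(\nabla H+\mathbf L)z_1-\gamma(\nabla H+\mathbf L)z_0\in\gamma\mathbf Tz_1,\tag{3.9}$$
and this vector has norm at most $2a_0$. By the closedness of the graph of $\mathbf T$, a.s. every weak sequential cluster point of $(\bar z_s)$ lies in $\mathcal S$. Lemma 2.1 applies. □

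**Theorem 3.8** *Let $m\ge1$ and $\theta\in[0,1]$, and define $\kappa$ by (1.1).*

(i) *Suppose that $\kappa>0$. There are $c,\beta>0$, depending only on $m$ and $\min\{\kappa,1/2\}$, such that Algorithm 3.5 is $\beta$-dissipative on every instance of Problem 3.1 whenever $\gamma(L_0+L_1)\le c$. In particular, it converges weakly a.s. to a solution.*

(ii) *Suppose that $\kappa\le0$ and $(m,\theta)\ne(6,7/60)$. For $G(x,v)=xv$ on $\mathbb R\times\mathbb R$, every sufficiently small $\gamma$ and every $\bar z_0\ne0$, we have $\|\bar z_s\|\to+\infty$.*

*Proof.* (i) The idea is that $\mathcal L$ is negative when the steps of an epoch are nearly equal, while unequal steps reduce the drop of $\psi$ in the next epoch. Set
$$a=a_{m-1},\qquad X=\sum_kW_k(\delta_k-a^2),\qquad P=\psi(z_0)-\psi(z_m)=\sum_k\delta_k .$$
By (3.6) and $mW_k\ge1$, we have, for small $\tau$,
$$0\preceq X,\qquad P\preceq m(X+a^2),\qquad A\le2P,\qquad\delta_0\le C_mP.\tag{3.10}$$

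*The gain from averaging.* Let $1\le i<j\le m$. As in the analysis of the proximal point method [9], sum (3.5) with $u=z_j$ over $i\le k<j$. By (3.2) and (3.6),
$$(j-i)^2a^2\preceq\sum_{k=i}^{j-1}\Big(a_k^2+2\sum_{l=k+1}^{j-1}\delta_l\Big)\preceq\|z_i-z_j\|^2 .$$
Since $V=m^{-2}\sum_{1\le i<j\le m}\|z_i-z_j\|^2$, it follows that $\frac{m^2-1}{12}a^2\preceq V$. Using (3.6) again,
$$\mathcal L\preceq2X+\Big(\frac{m+1}2-\theta(m-1)-\frac{m^2-1}{12}\Big)a^2=2X-\kappa a^2.\tag{3.11}$$

*Comparison of consecutive epochs.* Let primes refer to the next epoch, so that $z_0'=\bar z$. By (3.3), the vectors $\gamma r_k+By_k$ and $\gamma r_k'+By_k'$ lie within $C_m\tau\sqrt{A+A'}$ of $\gamma\nabla H(z_0)+Bz_0$. The nonexpansiveness of $\operatorname{prox}_{\gamma F}$ and (3.1) give
$$\|z_m'-z_m\|\le\sum_kW_ka_k+C_m\tau\sqrt{A+A'} .$$
Hence (3.5) with $k=m-1$ and $u=z_m'$ yields
$$\psi(z_m)-\psi(z_m')\le\sum_kW_k\,a\,a_k+C_m\tau(A+A').$$
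By convexity and (3.1), $\psi(\bar z)\le\psi(z_0)-\sum_kW_k\delta_k$. Since $\psi'-\psi=\langle B\bar z-Bz_0\mid\cdot\,\rangle$, we also have $P'\le\psi(\bar z)-\psi(z_m')+C_m\tau(A+A')$. These three inequalities and $a\,a_k\preceq\frac12(a^2+\delta_k)$ imply
$$P'\le P-\tfrac12X+C_m\tau(A+A').\tag{3.12}$$

*Conclusion.* Put $c_1=\min\{\kappa,1/2\}/m$. By (3.10), $c_1P\preceq\frac12X+\kappa a^2$. Add five times (3.12) to (3.11), insert the result in (3.7), and use $A\le2P$ and $A'\le2P'$. Taking expectations,
$$\mathsf E\|\bar z-u\|^2+2\sum_k\omega_k\mathsf E\Delta(z_k,u)+(5-C_m\tau)\mathsf EP'\le\mathsf E\|z_0-u\|^2+(5-c_1+C_m\tau)\mathsf EP .$$
If $C_m\tau\le c_1/4$, this gives (3.8) with $\Pi_s=(5-c_1/4)\mathsf EP^s$ and any $\beta\le c_1/10$. For small $\beta$, the lower bound on $\Pi_s$ follows from (3.10) and $M_s\le m\,\mathsf EA^s$.

(ii) Here $b=\gamma$. With $\zeta_k=x_k+\mathrm iv_k$, an epoch reads
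$$\zeta_{k+1}=\zeta_k+\mathrm ib\big((1+\theta)\zeta_k-\theta\zeta_{k-1}\big),\tag{3.13}$$
where $\zeta_{-1}=\zeta_0$. For $j\ge1$, induction on $j$ shows that the coefficients of $(\mathrm ib)^j$ in $\zeta_k/\zeta_0$, $k\ge0$, have generating function $t^j(1-t)^{-2}\big(\theta+(1-t)^{-1}\big)^{j-1}$. Therefore each epoch multiplies its starting point by
$$R=1+\sum_{j=1}^mR_j(\mathrm ib)^j,\qquad R_j=\frac1m\sum_{l=0}^{j-1}\binom{j-1}l\binom{m+1-l}{j+1-l}\theta^l .$$
Since $R_1=\frac{m+1}2$ and $R_2=\frac{m^2-1}6+\frac{\theta(m-1)}2$, we get $|R|^2=1-\kappa b^2+O(b^4)$. This settles the case $\kappa<0$.

There are five pairs with $\kappa=0$. For the four under consideration, the formula for $R_j$ gives:

| $(m,\theta)$ | $(3,\frac23)$ | $(4,\frac5{12})$ | $(5,\frac14)$ | $(7,0)$ |
|---|---|---|---|---|
| leading term of $\lvert R\rvert^2-1$ | $\frac8{27}b^4$ | $\frac{413}{3456}b^4$ | $\frac3{160}b^4$ | $\frac{12}7b^6$ |

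In each case $|R|>1$ for small $b$. □

**Remark 3.9**

(i) The condition is $m\ge8$ for $\theta=0$, and $m\ge3$ for $\theta=1$. In particular, the projected gradient method with a small constant stepsize, restarted from its average every eight steps, solves every solvable monotone Lipschitz variational inequality. Seven steps are not enough.

(ii) At $(m,\theta)=(6,7/60)$ the coefficient of $b^4$ is negative, so the example gives no obstruction. We do not decide this pair.

(iii) The operator $\partial F$ cannot be replaced by an arbitrary maximally monotone operator, whatever $m$ and $\gamma$ are. Take $\theta=0$ and $H=0$ on $\mathbb C$. Let $B$ be multiplication by $-\mathrm ib$, and replace $\gamma\partial F$ by multiplication by $\mathrm i(b-\epsilon)$. One step multiplies by $t=1+\epsilon\frac{b+\mathrm i}{1+b^2}+O(\epsilon^2)$. Hence $\operatorname{Re}\frac1m\sum_{k=1}^mt^k>1$ for small $\epsilon>0$.

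#### 3.3.1 Long epochs

In applications $m$ is comparable to $n+n'$, so the dependence of the stepsize on $m$ matters. We now determine it for Problem 1.1.

**Theorem 3.10** *There are absolute constants $c,\beta>0$ with the following property. Let $m\ge8$ and $\theta\in[0,1]$, and suppose that*
$$\gamma(\|K\|+L_1)\le c,\qquad m\gamma^2\|K\|^2\big(1-2\theta+96\gamma^2\|K\|^2\big)\le c.\tag{3.14}$$
*Then Algorithm 3.5 is $\beta$-dissipative on Problem 1.1. In particular, it converges weakly a.s. to a saddle point.*

For fixed $\theta$, condition (3.14) holds as soon as $\gamma(L_1+m^{p}\|K\|)$ is below a constant depending only on $\theta$, where
$$p=\tfrac12\ \text{ if }\theta<\tfrac12,\qquad p=\tfrac14\ \text{ if }\theta=\tfrac12,\qquad p=0\ \text{ if }\theta>\tfrac12.\tag{3.15}$$

*Proof.* Put $\eta=\max\{0,1-2\theta+96b^2\}$. It suffices to prove the claim when
$$\tau\le\varepsilon,\qquad mb^2\eta\le\varepsilon,\qquad1/m\le\varepsilon,$$
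where $\varepsilon\le1/64$ is a small absolute constant. Indeed, $\kappa\ge3/4$ for $m\ge8$, so Theorem 3.8 covers the finitely many remaining $m$, uniformly in $\theta$. Below, $C$ denotes absolute constants that do not depend on $\varepsilon$.

Fix an epoch, drop its index, and set
$$\Gamma=m\max_{0\le k\le m}\mathsf E\Delta(z_0,z_k)\ge0,\qquad N=\sum_k\mathsf E\|\xi_k\|^2 .$$
We will take $\Pi$ to be a multiple of $\Gamma$. Note that $\mathsf Ea_k^2\le4M$.

*Step 1: an estimate for one iteration.* Since $B$ is now linear and skew, $\Delta(z,u)=-\Delta(u,z)$. With $e_k=d_k-B(d_k-\theta d_{k-1})+\xi_k$, inequality (3.4) becomes
$$\Delta(z_{k+1},u)+D(u,y_k)\le\langle e_k\mid u-z_{k+1}\rangle+D_k.\tag{3.16}$$
Put $\sigma_k=\Delta(z_k,z_{k+1})$, so that $\sigma_0=\delta_0$. Put also $J_k(u)=\langle Bd_k\mid z_k-u\rangle=\langle Bd_k\mid z_{k+1}-u\rangle$. Direct expansion gives
$$J_k(u)=\Delta(z_{k+1},u)-\Delta(z_k,u)+\sigma_k.\tag{3.17}$$
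We have $\langle B(d_k-\theta d_{k-1})\mid z_{k+1}-u\rangle=J_k(u)-\theta J_{k-1}(u)-\theta\langle Bd_{k-1}\mid d_k\rangle$. Rewrite the right-hand side of (3.16) by means of this identity and (3.2), and apply (3.17) to $(1-\theta)J_k(u)$. The result is
$$\begin{aligned}&\|z_{k+1}-u\|^2+2\theta\Delta(z_{k+1},u)+2(1-\theta)\Delta(z_k,u)+2D(u,y_k)\\&\qquad\le\|z_k-u\|^2+2\theta\big(J_k(u)-J_{k-1}(u)\big)+T_k-2\langle\xi_k\mid z_k-u\rangle,\end{aligned}\tag{3.18}$$
where
$$T_k=2(1-\theta)\sigma_k-a_k^2-2\langle\theta Bd_{k-1}+\xi_k\mid d_k\rangle+2D_k .$$

*Step 2: the error terms.* We claim that, for $0\le i<j\le m$,
$$\sum_{k=i}^{j-1}\mathsf ET_k\le Q+C\,\mathsf E(a_{i-1}^2+a_{i-2}^2),\qquad Q=\frac{2\Gamma}m+\eta\,\mathsf EA+96N+16\lambda M.\tag{3.19}$$
Let $w_k=d_k-d_{k-1}$. For $k\ge1$, we bound $\sigma_k$ by (3.16) at index $k-1$ with $u=z_{k+1}$, a device used for the reflected gradient method in [10]. This gives
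$$\begin{aligned}T_k\le{}&(1-\theta)(a_k^2+a_{k-1}^2-\|w_k\|^2)-a_k^2\\&-2\langle Bd_{k-1}+\xi_k\mid d_k\rangle+2(1-\theta)\langle\theta Bd_{k-2}+\xi_{k-1}\mid d_k\rangle\\&+2D_k+2(1-\theta)\big(D_{k-1}-D(z_{k+1},y_{k-1})\big).\end{aligned}$$

Consider the second line. Because $B$ is skew and the noise is conditionally centered, its expectation is unchanged if $d_k$ is replaced by $w_k$ in the first product and by $w_k+w_{k-1}$ in the second. Put $n_k=\mathsf E(b^2a_{k-1}^2+\|\xi_k\|^2)$. By Young's inequality, this expectation is at most
$$\tfrac1{16}\mathsf E\|w_k\|^2+\tfrac1{32}\mathsf E\|w_{k-1}\|^2+32n_k+64n_{k-1}.$$

For the third line, let $\tilde y=z_k-(1-\theta)d_k$. Then $(2-\theta)z_k=(1-\theta)z_{k+1}+\tilde y$ and $\tilde y-y_{k-1}=\theta w_{k-1}-(1-\theta)w_k$. The convexity of $D(\cdot,y_{k-1})$ and (2.1) give
$$(2-\theta)D_{k-1}\le(1-\theta)D(z_{k+1},y_{k-1})+\tfrac\lambda2(\|w_k\|^2+\|w_{k-1}\|^2).$$
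The third line is therefore at most $2(D_k-D_{k-1})+\frac1{64}(\|w_k\|^2+\|w_{k-1}\|^2)$.

By the definition of $T_0$, the resulting bound on $\mathsf ET_k$ also holds for $k=0$ once we add $2\Gamma/m\ge2(1-\theta)\mathsf E\sigma_0$. Sum over $k$ and use $2\mathsf ED_{j-1}\le16\lambda M$. We obtain (3.19) with $\eta\,\mathsf EA$ replaced by
$$\sum_{k=i}^{j-1}\mathsf E\Big[(1-2\theta+96b^2)a_k^2+\big(\theta-\tfrac78\big)\|w_k\|^2\Big].$$
If $\theta\le7/8$, this sum is at most $\eta\,\mathsf EA$. If $\theta>7/8$, then $(\theta-\frac78)\|w_k\|^2\le\frac14(a_k^2+a_{k-1}^2)$ and $1-2\theta+96b^2\le-\frac12$, so the sum is at most $\frac14\mathsf Ea_{i-1}^2$. The claim follows.

*Step 3: $\Gamma$ controls the epoch.* Put $\Sigma=\sum_k\mathsf E\sigma_k$. Taking $u=z_k$ in (3.16) gives $\sigma_k\ge a_k^2-ba_{k-1}a_k-\|\xi_k\|a_k-D_k$. Summing (3.17) with $u=z_0$ gives $\sum_k\sigma_k=\Delta(z_0,z_m)+\sum_kJ_k(z_0)$. Since $\sum_kD_k\le2\lambda A$, Young's inequality yields
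$$\tfrac34\mathsf EA-2N\le\Sigma\le\frac\Gamma m+\tfrac14\mathsf EA+mb^2M,\qquad\text{and so}\qquad\mathsf EA\le\frac{2\Gamma}m+2mb^2M+4N.\tag{3.20}$$

Let $\rho_j=\mathsf E\|z_j-z_0\|^2$. Since $J_k(z_0)=\langle B(z_{k+1}-z_0)\mid z_k-z_0\rangle$, we have $|\mathsf EJ_k(z_0)|\le bM$. Hence (3.18) with $u=z_0$ and (3.19) give
$$\rho_j+2\sum_{k=i}^{j-1}\mathsf ED(z_0,y_k)\le\rho_i+\frac{2(j-i)}m\Gamma+Q+4bM+C\,\mathsf E(a_{i-1}^2+a_{i-2}^2).\tag{3.21}$$
Put $Y=2\Gamma+Q+4bM$. Taking $i=0$ and using (3.3), we find $M\le Y$ and $N\le\lambda Y$. Then (3.20), $\eta\le2$ and $mb^2\eta\le\varepsilon$ imply $Q+4bM\le C\varepsilon Y$. For small $\varepsilon$ it follows that $Y\le3\Gamma$. Consequently,
$$M\le3\Gamma,\qquad\max\Big\{N,\ Q,\ bM,\ \frac{\mathsf EA}m,\ \frac\Sigma m\Big\}\le C\varepsilon\Gamma.\tag{3.22}$$

Now let $u$ be a function of $z_0$. By (3.17),
$$\sum_kW_k\big(J_k(u)-J_{k-1}(u)\big)=\frac1m\Big(\Delta(z_m,u)-\Delta(z_0,u)+\sum_k\sigma_k\Big),$$
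and by (3.19), $\sum_kW_k\mathsf ET_k\le Q$. Multiplying (3.18) by $W_k$ and summing therefore gives
$$\mathsf E\|\bar z-u\|^2+\mathsf EV+2\sum_k\omega_k\mathsf E\Delta(z_k,u)\le\mathsf E\|z_0-u\|^2+C\varepsilon\Gamma.\tag{3.23}$$

*Step 4: displacement forces dispersion.* Let $m_0\in\{1,\dots,m\}$ and $t=m_0/m$. For $j\le m_0$, (3.21) with $i=0$ gives $\rho_j\le(2t+C\varepsilon)\Gamma$. Averaging the inequality $\|\bar z-z_0\|^2\le2\|z_j-z_0\|^2+2\|z_j-\bar z\|^2$ over $1\le j\le m_0$, we get
$$\mathsf E\|\bar z-z_0\|^2\le(4t+C\varepsilon)\Gamma+\frac2t\mathsf EV .$$
For $j>m_0$, average (3.21) over $j-m_0\le i<j$, and use $\rho_i\le2\mathsf E\|\bar z-z_0\|^2+2\mathsf E\|z_i-\bar z\|^2$. The last term of (3.21) contributes at most $C\,\mathsf EA/m_0\le C\varepsilon\Gamma/t$. Altogether,
$$M\le C\Big(t+\frac\varepsilon t\Big)\Gamma+\frac6t\mathsf EV.\tag{3.24}$$

*Step 5: the next epoch.* Sum (3.16) over $k$. By convexity, on every sample path and for all $u\in\operatorname{dom}F$,
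$$m\Delta(\bar z,u)\le\Theta+\langle U\mid u-z_0\rangle,\qquad U=\sum_ke_k,\qquad\Theta=\sum_k\big(\langle e_k\mid z_0-z_{k+1}\rangle+D_k\big).$$
Put $Z=M+\varepsilon\Gamma$. Since $U=(\mathrm{Id}-B)(z_m-z_0)+\theta B(z_{m-1}-z_0)+\sum_k\xi_k$ and the $\xi_k$ are orthogonal in $L^2$, we have $\mathsf E\|U\|^2\le CZ$. The identities of Step 1 give
$$2\Theta=-\|z_m-z_0\|^2+2\theta J_{m-1}(z_0)+2(1-\theta)\Delta(z_m,z_0)+\sum_k\big(T_k-2\langle\xi_k\mid z_k-z_0\rangle\big).$$
By (3.16) with $k=m-1$, $\mathsf E\Delta(z_m,z_0)\le C(M+N)$. Thus (3.19) and (3.22) give $\mathsf E\Theta\le CZ$.

Let primes refer to the next epoch, and take $u=z_k'$. The Cauchy–Schwarz inequality and $M'\le3\Gamma'$ give
$$\Gamma'\le CZ+C\sqrt Z\big(\sqrt M+\sqrt{3\Gamma'}\big),$$
so that $\Gamma'\le CZ$. By (3.24), there is an absolute constant $C_1\ge1$ such that
$$\Gamma'\le C_1\Big(t+\frac\varepsilon t\Big)\Gamma+\frac{C_1}t\mathsf EV .$$

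Set $t_0=1/(16C_1)$, $\chi=t_0/C_1$ and $m_0=\lceil t_0m\rceil$. If $\varepsilon\le t_0^2$, then $t_0\le t\le2t_0$, and hence $\chi\Gamma'\le\frac\chi4\Gamma+\mathsf EV$. Finally, take $\varepsilon$ so small that $C\varepsilon\le\chi/4$ in (3.23), and add the two inequalities. We obtain (3.8) with $\Pi_s=\chi\Gamma^s$ and $\beta=\chi/3$. The lower bound on $\Pi_s$ holds because $M\le3\Gamma$ and $\mathsf E\delta_0\le\Gamma$. □

The first two orders in (3.15) cannot be improved.

**Proposition 3.11** *Let $\theta\in[0,1/2]$, let $p$ be as in (3.15), and fix $\lambda>0$. There is $\Lambda>0$ such that the following hold for all sufficiently large $m$.*

(i) *On some instance of Problem 1.1 with $\gamma L_1=\lambda$ and $\gamma\|K\|=\Lambda m^{-p}$, we have $\mathsf E\|\bar z_s\|^2\to+\infty$.*

(ii) *On some deterministic instance with $L_1=0$ and $\gamma\|K\|=m^{-p}\log m$, we have $\|\bar z_s\|\to+\infty$.*

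*Proof.* By scaling we may take $\gamma=1$. As $b\to0$, the characteristic roots of (3.13) are $t_-=O(b)$ and
$$t_+=1+\mathrm ib-\theta b^2+\mathrm i\theta(1-\theta)b^3+\theta(\theta^2-3\theta+1)b^4+O(b^5).$$
Thus $|t_+|^2-1\sim(1-2\theta)b^2$ if $\theta<1/2$, and $|t_+|^2-1\sim b^4/2$ if $\theta=1/2$.

(i) Let $\mathcal H=\mathbb R^2$ with coordinates $(x,q)$, let $\mathcal G=\mathbb R$, and let $f=g^\star=\ell=0$. Take $K(x,q)=bx$ with $b=\Lambda m^{-p}$. Sample uniformly from the $n=m$ functions
$$h_1=\tfrac\lambda4(x+q)^2,\qquad h_2=\tfrac\lambda4(x-q)^2,\qquad h_3=\dots=h_m=0 .$$
Then $L_1=\lambda$, and $0$ is a saddle point. If $i_k\ge3$, the estimate of $\nabla h$ is $\frac\lambda m(x_0,q_0)$. If $i_k\le2$, it has the additional term
$$\tfrac\lambda2\big(\hat x_k-x_0+\varsigma(\hat q_k-q_0),\ \hat q_k-q_0+\varsigma(\hat x_k-x_0)\big),$$
where hats denote extrapolated values and $\varsigma$ is a fair random sign.

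Let $k,j\in[m/4,m/3]$ be integers. Consider the event that an index in $\{1,2\}$ is drawn exactly at times $k$ and $k+j$, and call the two signs $\varsigma,\varsigma'$. These events are disjoint, and each has probability at least $4e^{-2}m^{-2}$. On such an event, $\bar q$ is affine in each sign. We compute its coefficient of $\varsigma\varsigma'$.

Since $\hat q_k-q_0=-\lambda(k+\theta)q_0/m$, the coefficient of $\varsigma$ in $x_{k+1}$ is $\lambda^2(k+\theta)q_0/(2m)$. It then propagates according to (3.13). Let $I_j=(t_+^j-t_-^j)/(t_+-t_-)$ be the solution of that recursion with $I_0=0$ and $I_1=1$, and put $\hat I_j=(1+\theta)I_j-\theta I_{j-1}$. The second draw passes the contribution to each of $q_{k+j+1},\dots,q_m$. Hence the coefficient of $\varsigma\varsigma'$ in $\bar q$ is
$$-\frac{\lambda^3}4\cdot\frac{k+\theta}m\cdot\frac{m-k-j}m\cdot q_0\operatorname{Re}\hat I_j .$$
The variables $1,\varsigma,\varsigma',\varsigma\varsigma'$ are orthonormal. So, for an absolute constant $c_2>0$ and large $m$,
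$$\mathsf E\bar q^2\ge c_2\lambda^6\Big(\frac1m\sum_{m/4\le j\le m/3}(\operatorname{Re}\hat I_j)^2\Big)\mathsf Eq_0^2 .$$

Now $\hat I_j=(1+O(b))t_+^j$ uniformly in these $j$. Moreover, $\arg t_+\sim b$ and $mb\to\infty$, so the mean of $\cos^2(j\arg t_+)$ over these $j$ tends to $1/2$. The bracket is therefore at least $(\frac1{24}-o(1))|t_+|^{m/2}$. As $m\to\infty$, the power $|t_+|^{m/2}$ tends to $e^{(1-2\theta)\Lambda^2/4}$ if $\theta<1/2$, and to $e^{\Lambda^4/8}$ if $\theta=1/2$. Choosing first $\Lambda$ and then $m$ large, we get $\mathsf E\bar q^2\ge2\mathsf Eq_0^2$ in every epoch. Any initial point with $q\ne0$ proves the claim.

(ii) For $G(x,v)=bxv$, we have $\zeta_k=(\alpha_+t_+^k+\alpha_-t_-^k)\zeta_0$ with $\alpha_+=1+O(b)$ and $\alpha_-=O(b)$. For small $b$, the multiplier of an epoch therefore satisfies $|R|\ge(|t_+|^m-1)/(2mb)-1$. When $b=m^{-p}\log m$, the power $|t_+|^m$ grows faster than any power of $m$, so $|R|>1$ for large $m$. □

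#### 3.3.2 Particular case: strong convexity or an error bound

**Corollary 3.12** *Suppose that the hypotheses of Theorem 3.8(i) or Theorem 3.10 hold. Let $\alpha>0$ and $\mathcal E_s=\mathsf E\operatorname{dist}^2(\bar z_s,\mathcal S)+\Pi_s$.*

(i) *Suppose that $\Delta(z,z^\star)\ge\frac{\gamma\alpha}2\|z-z^\star\|^2$ for some $z^\star\in\mathcal S$ and all $z\in\operatorname{dom}F$. Then*
$$\mathcal E_{s+1}\le\Big(1-\frac{\beta^2}4\min\{1,m\gamma\alpha\}\Big)\mathcal E_s .$$

(ii) *Suppose that $\alpha\operatorname{dist}(z,\mathcal S)\le\|w\|$ whenever $w\in\mathbf Tz$. Then $\mathcal E_s\to0$ linearly.*

*Proof.* (i) If $z\in\mathcal S$, the monotonicity of $B$ gives $\Delta(z,z^\star)\le-\Delta(z^\star,z)\le0$. Hence $\mathcal S=\{z^\star\}$. Put $\varrho=\min\{1,m\gamma\alpha\}$ and $\underline E=\min_{k<m}\mathsf E\|z_k^s-z^\star\|^2$. By (3.8), $\mathcal E_s-\mathcal E_{s+1}\ge\frac\varrho2\underline E+\beta\Pi_s$. On the other hand, $\mathcal E_s\le2\underline E+2M_s+\Pi_s\le2\underline E+3\Pi_s/\beta$. The claim follows.

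(ii) Taking for $u$ the projection of $\bar z_s$ onto $\mathcal S$ in (3.8) gives $\mathcal E_{s+1}\le\mathcal E_s-\beta\Pi_s$. By (3.9), $\operatorname{dist}(\bar z_s,\mathcal S)\le(1+\frac2{\gamma\alpha})a_0^s$. Since $\mathsf E(a_0^s)^2\le\Pi_s/\beta$, the number $\mathcal E_s$ is at most a fixed multiple of $\Pi_s$. □

**Remark 3.13**

(i) For Problem 1.1, the hypothesis of Corollary 3.12(i) is the strong convexity-concavity of [12, Definition 2.4]. With $m=\max\{8,n+n'\}$ and the stepsize allowed by (3.15), a mean square error $\epsilon$ costs
$$O\Big(\Big(m+\frac{L_1+m^p\|K\|}\alpha\Big)\log\frac{\mathcal E_0}\epsilon\Big)$$
component gradients. The dependence on $1/\alpha$ is linear for every $\theta\in[0,1]$. For constant $\theta<1$, the guarantee of [12, Theorem 3.10] is quadratic in $\|K\|/\alpha$.

(ii) Corollary 3.12(ii) applies to Example 1.3. There $\mathbf T$ is polyhedral, so the error bound holds for small $\|w\|$ by [16]. It extends to all $w$ because $\operatorname{dom}F$ is bounded.

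(iii) The constant $\Pi_0$ is controlled by the initial data. In both theorems, $\Pi_0\le5m\max_k\mathsf E[\psi(z_0)-\psi(z_k)]$. For $z^\star\in\mathcal S$, we have $\psi(z_0)-\psi(z_k)\le\Delta(z_0,z^\star)+b\|z_0-z^\star\|\|z_k-z_0\|$. Since $M_0\le\Pi_0/\beta$, it follows that
$$\Pi_0\le10m\Delta(\bar z_0,z^\star)+25m^2b^2\|\bar z_0-z^\star\|^2/\beta .$$

#### 3.3.3 Related methods

Averaging projected gradient iterates for monotone problems goes back at least to [5], where the stepsizes decrease and the average is not fed back. Restarting from the average is used in [3] to accelerate methods that already converge, such as the primal-dual hybrid gradient and extragradient methods. Here the inner iteration may diverge, and convergence is due to the restart.

The closest mechanism is Lookahead [6], which interpolates between the first and last points of an epoch. With gradient descent-ascent inside, it is analyzed for two inner steps in [13] and for any number of inner steps in [17]. Both analyses are deterministic and unconstrained; the constrained results of [13] use an extragradient-type inner method. That convex combinations of explicit Euler steps can be stable for dissipative Lipschitz operators is also known for Runge–Kutta methods [15]. Another remedy for unconstrained descent-ascent, based on negative stepsizes, is given in [18].

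Theorems 3.8 and 3.10 allow arbitrary proximal terms together with sampled gradients. By Remark 3.9(iii), the proximal terms cannot be handled by monotonicity alone. The comparisons of consecutive epochs in (3.12) and in Step 5 use their convexity.
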